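# Synthetic Data Generators – Streaming and Mergeable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms that read a stream of $n$ points and keep a summary from which every counting query in a class $\mathcal D$ can be answered up to error $\epsilon n$. We show that the number of stored points can be made independent of $n$ if and only if $\mathcal D$ has finite Littlestone dimension. Earlier deterministic summaries for general classes store polylogarithmically many points. Ours have size $\mathrm{poly}(1/\epsilon)$ over any domain and remain accurate under arbitrary merging, though they may be computationally inefficient. Every class of infinite Littlestone dimension requires $\Omega(\log n)$ points, at every fixed accuracy $\epsilon<1/2$.

## 1 Introduction

Replacing a long stream by a small dataset with the same statistics is one of the oldest tasks in streaming algorithms [17, 10, 5, 1]. Let $\mathcal D\subseteq\{0,1\}^{\mathcal X}$ be a class of queries, which we call *distinguishers*. For a stream $S=(x_1,\dots,x_n)$ write $S(d)=\sum_i d(x_i)$. A summary of $S$ must provide estimates satisfying

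$$\sup_{d\in\mathcal D}\,\bigl|\mathrm{Est}(d)-S(d)\bigr|\le\epsilon|S|.\tag{1}$$

The two classical cases behave differently. For point functions, the deterministic algorithm of Misra and Gries [17] stores $O(1/\epsilon)$ points, however long the stream is. For thresholds, Greenwald and Khanna [10] store $O(\epsilon^{-1}\log\epsilon n)$ points, and Cormode and Veselý [8] proved this optimal among deterministic comparison-based algorithms.

This leaves a basic question: *which classes have deterministic summaries whose size does not grow with the stream?* To our knowledge it was open even for lines in the plane. We prove that these are exactly the Littlestone classes.

Earlier results are of three kinds.

- Deterministic summaries of bounded size are known for queries built from a fixed hierarchy, such as hierarchical heavy hitters [18] and quantiles over a finite universe [22].
- For general classes of finite VC dimension, deterministic algorithms use merge-and-reduce and pay factors of $\log n$ [5, 23].
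- Randomization removes these factors. Agarwal et al. [1] construct randomized mergeable summaries for VC classes. Alon et al. [2] show that a random sample of bounded size withstands adaptively chosen streams precisely for Littlestone classes.

Our result shows that for Littlestone classes, bounded size can be achieved with no randomness.

Our starting point is the sequential generator of Bousquet, Livni and Moran [6], which was designed for private synthetic data. They regard data points as hypotheses over the distinguishers and run an arbitrary online learner for this dual class as a black box. The learner's predictors are improper, and they handle this by a minimax argument over distributions of distinguishers.

We use both ingredients to save memory. The improper predictors serve as synthetic points, each standing in for many real ones. Minimax reasoning lets us choose replacements so that no distinguisher notices too many of them. The new difficulty is that a streaming algorithm must keep summarizing its own output, so errors accumulate. We show that the learner's mistake bound also limits how many times any data point is replaced.

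In summary, we give deterministic mergeable summaries of bounded size for every Littlestone class, and a logarithmic lower bound for every other class. Consequently, deterministic streaming with boundedly many stored points and differential privacy allow synthetic data for the same classes.

## 2 Preliminaries

**Duality.** We view $x\in\mathcal X$ as the function $x(d)=d(x)$ on $\mathcal D$. These functions form the *dual class*. Its VC and Littlestone dimensions are the *dual* dimensions of $\mathcal D$.

**Online learning.** A deterministic learner for the dual class maps each sequence $\sigma=((d_1,y_1),\dots,(d_t,y_t))$ to a predictor $f_\sigma:\mathcal D\to\{0,1\}$. The predictor need not belong to $\mathcal X$. We call $\sigma$ a *mistake sequence* if $f_{\sigma_{<i}}(d_i)\ne y_i$ for every $i$. A function $g$ is *consistent* with $\sigma$ if $g(d_i)=y_i$ for every $i$.

The learner has *mistake bound* $k$ if no $x\in\mathcal X$ is consistent with a mistake sequence of length $k+1$. The Littlestone dimension of a class equals its optimal mistake bound and is at least its VC dimension [14]. A *Littlestone class* is one for which this dimension is finite.

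## 3 Problem Setup

We prove lower bounds in a permissive model and upper bounds in a restrictive one. Both are deterministic, and neither limits running time.

### 3.1 Streaming Summaries

**Definition 1 (Streaming summary).** An $(\epsilon,n,m)$-streaming summary consists of a finite set $Q$, an update rule and a decoder. Its state is a list of at most $m$ points, initially empty, together with an element of $Q$.

- When a point arrives, the update rule appends it to the list, deletes any entries it chooses, and selects a new element of $Q$.
- The decoder maps the state to a function $\mathrm{Est}:\mathcal D\to\mathbb R$, which must satisfy (1) for every stream of length at most $n$.

We write $m_{\mathcal D}(\epsilon,n)$ for the least possible $m$.

Both rules may depend on the stored points in any way. The set $Q$ may be arbitrarily large and may depend on $\mathcal D$, $\epsilon$ and $n$. It must be finite, since otherwise it could encode the whole stream.

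### 3.2 Mergeable Synthetic Data Generators

**Definition 2 (Mergeable summary and SDG).** In a *mergeable $\epsilon$-summary of size $m$*, the state of a dataset $S$ consists of at most $m$ points of $S$ and at most $m$ integers between $0$ and $\max(m,|S|)$. One rule creates the state of a single point. Another combines the states of two datasets into a state of their concatenation, using only points stored in the two states. Every state obtainable in this way must decode to an estimate satisfying (1).

The summary is a *mergeable $\epsilon$-SDG* (synthetic data generator) if $\mathrm{Est}(d)=|S|\cdot\mathbb E_{x\sim p}[d(x)]$ for a distribution $p$ on the stored points.

This is mergeability in the sense of [1]. Merging one point at a time gives a streaming summary, so $m_{\mathcal D}(\epsilon,n)\le m$ for all $n$.

## 4 Results

**Theorem 1 (Characterization of bounded summaries).** For a class $\mathcal D\subseteq\{0,1\}^{\mathcal X}$, the following are equivalent:

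1. $\mathcal D$ has finite Littlestone dimension.
2. For every $\epsilon>0$, $\mathcal D$ has a mergeable $\epsilon$-SDG of size $\mathrm{poly}(1/\epsilon)$.
3. For every $\epsilon>0$, $m_{\mathcal D}(\epsilon,n)$ is bounded as $n\to\infty$.
4. For some $\epsilon<1/2$, $m_{\mathcal D}(\epsilon,n)=o(\log n)$.

The theorem follows from two quantitative bounds.

**Theorem 2 (Upper bound).** Let $\mathcal D$ have dual VC dimension at most $v$ and dual Littlestone dimension at most $k$, where $1\le v\le k$. Let $0<\epsilon<1/2$.

1. $\mathcal D$ has a mergeable $\epsilon$-summary of size $(2k)^{O(k)}\bigl(\epsilon^{-v}+\epsilon^{-1}\log(1/\epsilon)\bigr)$.
2. $\mathcal D$ has a mergeable $\epsilon$-SDG of size $(2k/\epsilon)^{O(k)}$.

Hatami and Lalov [11] showed that the dual Littlestone dimension is at most exponential in the primal one. We need only its finiteness.

**Theorem 3 (Lower bound).** For every $\epsilon<1/2$ there is $c_\epsilon>0$ such that every class of infinite Littlestone dimension satisfies $m_{\mathcal D}(\epsilon,n)\ge c_\epsilon\log n$ for all large $n$.

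The constant $1/2$ is best possible, since the estimate $|S|/2$ requires no stored points. Combined with merge-and-reduce, these bounds leave three possible behaviours.

**Corollary 1 (Trichotomy).** Fix $\mathcal D$ and $0<\epsilon<1/2$. Then $m_{\mathcal D}(\epsilon,n)$ is

- $O(1)$ if the Littlestone dimension is finite;
- between $\Omega(\log n)$ and $O(\log^3 n)$ if the Littlestone dimension is infinite and the VC dimension is finite;
- $\Theta(n)$ if the VC dimension is infinite.

**Algebraic queries.** Let $\mathcal D$ be the affine hyperplanes in $\mathbb F^s$, over any field. A dual learner can predict that $x$ lies on $d$ exactly when the equation of $d$ is spanned by equations already known to vanish at $x$. Each mistake enlarges this span, whose dimension is at most $s$. We may therefore take $v=k=s$.

**Corollary 2.** For fixed $s\ge2$, hyperplanes in $\mathbb F^s$ have a mergeable $\epsilon$-summary of size $O(\epsilon^{-s})$.

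In particular, $O(\epsilon^{-2})$ points and counters suffice to estimate deterministically how many stream points lie on each line in the plane. Zero sets of polynomials of bounded degree reduce to hyperplanes by listing monomials.

**Streaming versus privacy.** A class has a private SDG if and only if it is privately, properly and agnostically learnable [6]. For countable classes over countable domains, this holds if and only if the Littlestone dimension is finite [3, 9].

**Corollary 3.** A countable class over a countable domain has a differentially private SDG in the sense of [6] if and only if it has a mergeable $\epsilon$-SDG for every $\epsilon>0$.

**Tightness of the exponent for proxies.** The summary in Item 1 of Theorem 2 guarantees more than (1). Its estimate has the form $\sum_i f_i$, where each *proxy* $f_i:\mathcal D\to\{0,1\}$ is one of the stored functions, and

$$\bigl|\{i:f_i(d)\ne d(x_i)\}\bigr|\le\epsilon n\qquad\text{for every }d\in\mathcal D.\tag{2}$$

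For this guarantee the exponent $v$ is optimal, even offline. Let $\mathcal X=\mathbb N^v$, with distinguishers $\mathbf 1[x_j=a]$, so that both dual dimensions equal $v$. Take the dataset $[N]^v$ with $N=\lfloor1/(2\epsilon v)\rfloor$. On the $vN$ distinguishers with $a\in[N]$, the proxies make at most $\epsilon n\cdot vN\le n/2$ errors in total. At least half of the points therefore have proxies that are correct on all of these distinguishers. Such proxies are distinct, so there are at least $N^v/2$ of them.

## 5 Discussion

Theorem 1 settles when the dependence on $n$ can be removed. It does not determine the optimal size, and three gaps remain.

First, our bounds grow at least exponentially with $k$. For thresholds over a finite universe they are much weaker than the specialized bound of [22]. Second, we have shown the exponent $v$ to be necessary only for (2), and the weaker guarantee (1) may be cheaper.

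**Question 1.** Does every Littlestone class have a mergeable summary of size polynomial in $1/\epsilon$ and in its primal and dual Littlestone dimensions?

Third, the middle case of Corollary 1 is not tight. Thresholds attain its lower end [10].

**Question 2.** Is $m_{\mathcal D}(\epsilon,n)=O(\log n)$ for every VC class and every fixed $\epsilon$?

## 6 Technical overview: Littlestone classes have mergeable summaries

When the Misra–Gries table is full, the algorithm decrements many different counters at once. We read this step as replacing one copy of each of these points by the all-zero function on $\mathcal D$. That function is the improper predictor with which the natural online learner for point functions begins. Each distinguisher notices at most one of the replacements, and the all-zero function never has to be replaced.

For a general class, the predictors fill up the memory too and must be replaced in turn. To keep track of progress we define *levels* of Boolean functions on $\mathcal D$. Let $F_0=\mathcal X$, and let

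$$F_{j+1}=\{f:\ \text{on every set of at most }k+1\text{ distinguishers, }f\text{ agrees with two distinct members of }F_j\}.$$

Throughout, "distinct" means distinct as functions on $\mathcal D$. Every level lets an adversary force one more mistake, so $F_k$ has at most one member (Lemma 1).

**The generator.** Given many distinct members of $F_j$, we play the learner against a discriminator. Whenever a noticeable fraction of the remaining functions contradict the current predictor on some $d$, the discriminator reports the mistake and keeps only those functions. The game ends within $k$ rounds. The final predictor $f$ then represents all the survivors well and lies in $F_{j+1}$ (Lemma 2). Replacing one copy of a survivor $g$ by $f$ is called a *move*.

**The minimax step.** A single move may change a count by one, and we can afford only about $\epsilon/k$ per move. By the minimax theorem, either some mixture of moves is that cheap for every distinguisher, or some distribution over distinguishers makes every move expensive. A packing bound rules out the second alternative (Lemma 3). We need an integral mixture that uses no function twice, so we construct it by reweighting (Lemma 4).

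> **Figure 1: The mergeable summary.** The parameter $b$ is set in Section 7.2.
>
> **State.** Multisets $T_0,\dots,T_k$, where $T_j$ consists of members of $F_j$. Each distinct member is an *entry*. It is stored as its level, its multiplicity, and a *witness list* of data points whose majority vote equals it.
>
> **A single point $x$.** Set $T_0=\{x\}$ and leave the other tables empty.
>
> **Merge.** Add the tables level by level, keeping one witness list per entry. While some $T_j$ has at least $2b$ entries:
> 1. Take the highest such $j$ and a set $G$ of $2b$ of its entries.
> 2. Obtain a batch of $b$ moves from $G$ by Lemma 4.
> 3. For each move $(g,f)$, remove one copy of $g$ from $T_j$ and add one copy of $f$ to $T_{j+1}$.
>
> **Decode.** Output $\mathrm{Est}(d)=\sum_j\sum_{f\in T_j}f(d)$, counting multiplicities.

**Related techniques.** Besides [6], the proofs draw on several known ideas.

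- Lemma 2 is the extraction of "good sets" of Malliaris and Shelah [16], carried out by an online learner.
- The levels resemble Cantor–Bendixson rank and the irreducibility of [9]. Iterated majorities of good sets are studied in [15].
- Packing combined with reweighting is the method of Chazelle and Welzl [7].
- Encoding a function as a sparse majority follows [20].
- The lower bound uses a standard Ramsey reduction to comparisons [19, 3] and a variant of the nested adversary of [8]. The bound in [8] has the optimal dependence on small $\epsilon$. Our variant covers every $\epsilon<1/2$.

## 7 Proofs

### 7.1 Preliminaries

We use four published facts.

**Fact 1 (Approximations [13]).** Let $\mathcal D$ have VC dimension at most $u\ge1$, and let $0<\theta<1$. There is $w=O(u/\theta^2)$ such that from every nonempty finite list of points one can select $w$ entries, with repetition, preserving the average of every $d\in\mathcal D$ to within $\theta$.

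**Fact 2 (Packing [12]).** Let a class of Boolean functions have VC dimension at most $v$, let $\pi$ be a distribution on its domain, and let $0<\delta\le1$. A subfamily in which every two members disagree with $\pi$-probability more than $\delta$ has size at most $e(v+1)(2e/\delta)^v$.

**Fact 3 (Patterns [4, 21]).** If a class has VC dimension at most $v$, its dual has VC dimension less than $2^{v+1}$. A class of VC dimension at most $u$ induces at most $(N+1)^u$ patterns on $N$ points.

**Fact 4 (Thresholds; Shelah and Hodges, see [3, Theorem 3]).** $\mathcal D$ has infinite Littlestone dimension if and only if for every $N$ there are $x_1,\dots,x_N\in\mathcal X$ and $d_1,\dots,d_N\in\mathcal D$ with $d_j(x_i)=\mathbf 1[i\le j]$. In particular, the Littlestone dimension is finite if and only if the dual Littlestone dimension is.

### 7.2 Upper Bound: Proof of Theorem 2

Fix a dual learner with mistake bound $k$ and a parameter $0<\theta\le\frac1{5(k+1)}$. Set

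$$\eta=\frac{\epsilon}{3k},\qquad u=2^{v+1},\qquad K=\lceil3\theta^{-k}\rceil,\qquad M=K\bigl\lceil e(v+1)(8e/\eta)^v\bigr\rceil.$$

Let $b$ be the least integer with $b\ge M$ and $\eta b\ge u\log_2(2b+1)$. Then

$$b=O\bigl(M+(u/\eta)\log(u/\eta)\bigr).\tag{3}$$

All arbitrary choices below are made by fixed deterministic rules.

**Lemma 1.**

1. Every $F_j$ has VC dimension at most $v$, and none of its members is consistent with a mistake sequence of length $k+1$.
2. $|F_k|\le1$.

*Proof.* By induction on $j$, a member of $F_j$ agrees with some point of $\mathcal X$ on any given set of at most $k+1$ distinguishers. Since $v+1\le k+1$, both parts of Item 1 follow from the corresponding properties of $\mathcal X$.

For Item 2, suppose that $|F_k|\ge2$. Then the following holds for $i=0$: some mistake sequence $\sigma$ of length $i$ is consistent with two distinct members of $F_{k-i}$.

Assume it holds for some $i\le k$. The two members differ at some $d$, so one of them, say $g$, has $g(d)\ne f_\sigma(d)$. Appending $(d,g(d))$ gives a mistake sequence of length $i+1$ that is consistent with $g$. If $i<k$, the definition of $F_{k-i}$ supplies two distinct members of $F_{k-i-1}$ consistent with this sequence, so the statement holds for $i+1$. At $i=k$ we contradict Item 1. ∎

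Call $f\in F_{j+1}$ the *center* of a nonempty finite set $V\subseteq F_j$ if, for every $d$, at most $\theta|V|$ members of $V$ disagree with $f$ at $d$. Since $\theta<1/2$, a center is the majority vote of $V$. A *move from $G$* is a pair $(g,f)$ such that $g\in V\subseteq G$ for some $V$ with center $f$. We call $g$ the *source* of the move.

**Lemma 2 (The generator).** Every set of $K$ distinct members of $F_j$ has a subset with a center.

*Proof.* Start with $V$ equal to the whole set and $\sigma$ empty. While there is a $d$ at which more than $\theta|V|$ members of $V$ disagree with $f_\sigma$, replace $V$ by those members and append $(d,1-f_\sigma(d))$ to $\sigma$.

At all times $\sigma$ is a mistake sequence consistent with every member of the nonempty set $V$. By Lemma 1 the process stops within $k$ steps, and then $|V|\ge\theta^kK\ge3$.

At that point each distinguisher separates at most $\theta|V|$ members from $f_\sigma$. On any set of at most $k+1$ distinguishers, the number of members that agree with $f_\sigma$ is therefore at least $(1-(k+1)\theta)|V|\ge\frac45|V|>2$. Hence $f_\sigma\in F_{j+1}$, and it is the center of $V$. ∎

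**Lemma 3 (A cheap move against any mixture).** Let $G\subseteq F_j$ be finite with $|G|\ge M$, and let $\pi$ be a finitely supported distribution on $\mathcal D$. Some move $(g,f)$ from $G$ satisfies $\Pr_{d\sim\pi}[g(d)\ne f(d)]\le\eta$.

*Proof.* Measure distance by the $\pi$-probability of disagreement. Take a maximal subset of $G$ with pairwise distances greater than $\eta/4$. By Lemma 1 and Fact 2, it has at most $M/K$ members. Every member of $G$ is within $\eta/4$ of one of them, so some $K$ members of $G$ have pairwise distances at most $\eta/2$.

By Lemma 2, these $K$ functions contain a set $V$ with a center $f$. Pick any $g\in V$. Whenever $g(d)\ne f(d)$, at least half of $V$ disagrees with $g$ at $d$. Therefore

$$\Pr_\pi[g\ne f]\le\frac2{|V|}\sum_{h\in V}\Pr_\pi[g\ne h]\le\eta.\qquad∎$$

**Lemma 4 (A batch that is cheap for every distinguisher).** Let $G\subseteq F_j$ with $|G|=2b$. There are moves $(g_1,f_1),\dots,(g_b,f_b)$ from $G$, with distinct sources, such that

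$$\bigl|\{i:g_i(d)\ne f_i(d)\}\bigr|\le3\eta b\qquad\text{for every }d\in\mathcal D.$$

*Proof.* Let $\mathcal D_0$ contain one distinguisher for each pattern $(g(d))_{g\in G}$. By Lemma 1 and Fact 3, $|\mathcal D_0|\le(2b+1)^u$. Centers are majority votes of subsets of $G$, so their values at $d$ depend only on this pattern. It thus suffices to treat $d\in\mathcal D_0$.

Choose the moves one at a time. Let $a(d)$ count the moves chosen so far with $g_i(d)\ne f_i(d)$, and give $d$ the weight $2^{a(d)}$. At least $b\ge M$ members of $G$ have not yet been used as sources. Apply Lemma 3 to them, with $\pi$ proportional to the weights. The resulting move multiplies the total weight by at most $1+\eta$.

After $b$ steps we have $2^{a(d)}\le(2b+1)^u(1+\eta)^b$. Hence

$$a(d)\le u\log_2(2b+1)+\eta b\log_2e\le3\eta b.\qquad∎$$

We now analyze Figure 1 on an arbitrary tree of merges with $n$ data points.

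**Accuracy.** Regard each data point as a token that starts in $T_0$. A move $(g,f)$ transfers one token from $g$ to $f$ and raises its level by one. By Lemma 1, $T_k$ has at most one entry, so no batch is applied to it and each token is raised at most $k$ times.

Every batch raises $b$ tokens. The entire tree of merges therefore contains at most $kn/b$ batches. In particular, every merge terminates. By Lemma 4, for each $d$, the number of tokens whose value at $d$ ever changes is at most

$$\frac{kn}{b}\cdot3\eta b=\epsilon n.$$

This proves (2), and hence (1).

**Storing the entries.** By Fact 3, $\mathcal D$ has VC dimension at most $u$. Let $w=O(u/\theta^2)$ be as in Fact 1. We maintain the following invariant: each entry $f$ of $T_j$ has a witness list of $w$ data points, of which at most a $2j\theta$ fraction disagree with $f$ at any given $d$.

At level $0$ we use $w$ copies of the point. Suppose a batch creates the center $f$ of a set $V$ of entries of $T_j$. Before removing any entries, concatenate the witness lists of $V$. At any $d$, at most a $\theta+2j\theta$ fraction of this concatenation disagrees with $f$. Fact 1 reduces it to $w$ points, of which at most a $2(j+1)\theta$ fraction disagree with $f$. This preserves the invariant.

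Since $2k\theta<1/2$, each entry equals the majority vote of its witness list. The lists therefore determine the entries exactly. A state has at most $2b(k+1)$ entries, so its size is $O(kbw)$.

**Item 1.** Take $\theta=\frac1{5(k+1)}$. Then $w=(2k)^{O(k)}$ and $M=(2k)^{O(k)}\epsilon^{-v}$, and (3) gives the stated size.

**Item 2.** Take $\theta=\frac{\epsilon}{5(k+1)}$, so that the size is $(2k/\epsilon)^{O(k)}$. Let $p$ pick an entry with probability proportional to its multiplicity, and then a uniform point of its witness list. By the invariant,

$$\bigl|n\,\mathbb E_p[d]-\mathrm{Est}(d)\bigr|\le2k\theta n\le\epsilon n.$$

Thus $p$ has error at most $2\epsilon$. Running the construction with $\epsilon/2$ completes the proof. ∎

### 7.3 Lower Bound: Proof of Theorem 3

Fix an $(\epsilon,n,m)$-streaming summary for $\mathcal D$. We may assume that its estimates lie in $[0,n]$.

**Reduction to comparisons.** Take a long threshold configuration from Fact 4 and identify $x_i$ with its index $i$. A *situation* consists of an element $q\in Q$, a list of at most $m$ distinct indices, and a further index $y$ not in the list. Its *outcome* records:

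- the positions deleted and the new element of $Q$ when $x_y$ arrives in this state;
- the value $\lfloor\mathrm{Est}(d_y)\rfloor$ in this state.

Color each set of $m+1$ indices by the outcomes of all situations inside it, naming indices by their ranks in the set. The number of colors is finite and does not depend on the length of the configuration. Ramsey's theorem therefore gives a monochromatic set of size $n+m+1$.

Let $H$ be its $n+1$ smallest elements. The indices of any situation in $H$ can be padded with elements above $H$ to a set of size $m+1$ in which they occupy the lowest ranks. Hence, inside $H$, the outcome depends only on $q$ and on the relative order of the indices involved.

We can now run the summary on abstract items. A *cut* is a gap between consecutive stored items in sorted order, including the two unbounded gaps. The adversary specifies only the cut into which the next item falls. Let $\prec$ be the partial order generated by the resulting comparisons between arriving and stored items. Every linear extension of $\prec$ can be realized in $H$, and gives a stream on which the summary follows the same run.

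For a cut $c$, let $\mathrm{Lo}(c)$ be the set of items that are $\preceq$ its left end. Let $\mathrm{Hi}(c)$ be the set of items that are $\succeq$ its right end. A missing end gives the empty set. These two sets are disjoint, and we call their members *decided* at $c$.

Suppose that after $N\le n$ items, $g$ of them are undecided at some cut $c$. Place a query index $y$ in $c$. One linear extension puts only $\mathrm{Lo}(c)$ below $y$. Another puts every item outside $\mathrm{Hi}(c)$ below $y$. The true counts of $d_y$ in the two realizations differ by $g$, while the estimates have the same integer part. Therefore

$$g<2\epsilon N+1.\tag{4}$$

**Descendants.** An insertion splits a cut in two, and a deletion joins two adjacent cuts. The *descendants* of $c$ are $c$ itself and the later cuts that arise from it through these operations.

An inserted item lies between items that are already comparable, so it creates no new relation among older items. A split therefore adds no older item to $\mathrm{Lo}$ or $\mathrm{Hi}$, and a join can only shrink these sets. This gives:

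$(*)$ If an item that has already arrived is outside $\mathrm{Lo}(c)$, then it is outside $\mathrm{Lo}(c')$ for every descendant $c'$ of $c$. The same holds for $\mathrm{Hi}$.

**The adversary.** Fix an integer $R>6/(1-2\epsilon)$. The procedure $\mathrm{Play}(r,c)$ inserts $R^r$ items, all into descendants of $c$.

- $\mathrm{Play}(0,c)$ inserts one item into $c$.
- For $r\ge1$, set $c_1=c$. For $i=1,\dots,R$, run $\mathrm{Play}(r-1,c_i)$, and let $c_{i+1}$ be a current descendant of $c_i$ at which the fewest items of this subcall are decided.

For a call $\mathrm{Play}(r,c)$, let $\delta$ be the smallest fraction of its items that are decided at a descendant of $c$ when the call ends. Let $s$ be the largest number of its items that are stored after any update during the call. Put $\lambda=1-\frac1{2R}$.

**Claim.** Every call satisfies $\delta\le\frac2R+2^s\lambda^r$.

*Proof.* For $r=0$ the right side exceeds $1$. Let $r\ge1$ and put $B=2^s\lambda^{r-1}$. Write $\delta_i$ and $s_i$ for the parameters of the subcalls. Since $s_i\le s$, induction gives $\delta_i\le\frac2R+B$. Call the items of the first $R-1$ subcalls *early*.

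*Case 1: after every update of the last subcall, some early item is stored.* Then $s_R\le s-1$, so $\delta_R\le\frac2R+\frac B2$. The cut $c_{R+1}$ descends from each of $c_1,\dots,c_{R+1}$. By $(*)$,

$$\delta\le\frac1R\sum_{i=1}^R\delta_i\le\frac2R+\lambda B.$$

*Case 2: after some update of the last subcall, no early item is stored.* At that moment, let $c^-$ and $c^+$ be the leftmost and rightmost descendants of $c_R$.

Every stored item of the last subcall has descendants of $c_R$ on both sides. So the left end of $c^-$, if it exists, belongs neither to the last subcall nor to an earlier one. It was therefore stored throughout the call and lies to the left of $c$. Consequently it precedes every early item, and no early item is in $\mathrm{Lo}(c^-)$. Symmetrically, no early item is in $\mathrm{Hi}(c^+)$.

By $(*)$, the early items decided at $c^-$ thus lie in $\mathrm{Hi}(c_R)$, and those decided at $c^+$ lie in $\mathrm{Lo}(c_R)$. These sets are disjoint. Hence one of $c^-$ and $c^+$ decides at most half as many early items as $c_R$ did.

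By $(*)$ again, $c_R$ decided at most a $\frac2R+B$ fraction of the early items. Follow the better of the two cuts to the end of the call, and count every item of the last subcall as decided. This gives

$$\delta\le\frac12\Bigl(\frac2R+B\Bigr)+\frac1R\le\frac2R+\lambda B.\qquad∎$$

To finish, let $n\ge R$, $r=\lfloor\log_Rn\rfloor$ and $N=R^r$. Run $\mathrm{Play}(r,\cdot)$ from the initial state. By (4), $\delta>1-2\epsilon-1/N$. Since $s\le m$ and $N\ge R$, the Claim yields

$$2^m\lambda^r>1-2\epsilon-\frac3R>\frac{1-2\epsilon}2.$$

Thus $m\ge r\log_2(1/\lambda)-\log_2\frac2{1-2\epsilon}$, which is at least $c_\epsilon\log n$ for large $n$. ∎

### 7.4 Proof of Theorem 1 and Corollary 1

**Theorem 1.** The implication $1\Rightarrow2$ follows from Fact 4 and Item 2 of Theorem 2. For $2\Rightarrow3$, merge one point at a time, and let $Q$ record the integers and the arrangement of the stored points. The implication $3\Rightarrow4$ is immediate, and $4\Rightarrow1$ is Theorem 3. ∎

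**Corollary 1.** Theorems 2 and 3 give the first case and the lower bound in the second.

The upper bound in the second case is the known merge-and-reduce scheme (see [5]). Take $w=O(\epsilon^{-2}\log^2n)$ from Fact 1 with $\theta=\epsilon/\log_2n$, and collect the stream in lists of length $w$. Whenever two lists have equal weight, replace them by one list of double weight using Fact 1. Each point takes part in at most $\log_2n$ reductions, and $O(\log n)$ lists are held at a time.

Finally, suppose the VC dimension is infinite, and fix an $(\epsilon,n,m)$-streaming summary. Consider streams of $n$ distinct points from a shattered set of size $N$, and let $N\to\infty$. There are $\Theta(N^n)$ such streams and $O(N^m)$ states.

Two streams that end in the same state share at least $(1-2\epsilon)n$ points. To see this, apply (1) to a distinguisher that selects exactly the points of the first stream within the shattered set. Each state is therefore reached by $O(N^{2\epsilon n})$ streams, which forces $m\ge(1-2\epsilon)n$. Storing the whole stream gives the matching upper bound. ∎
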